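# A Nearly Quadratic Gap Between Randomized and Deterministic Methods for the Bundle Stopping Test on Polyhedral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bundle method stops when it has found a point with a $\xi$-subgradient of norm at most $\gamma$. We study how many calls of an exact first-order oracle this takes for an $M$-Lipschitz convex function whose initial gap is at most $\Delta$. Put $N=(M/\gamma)^2$ and $L=\ln(\Delta/\xi)$, and assume $N\ge256$, $L\ge4$. A randomized algorithm is proposed that mixes a bundle procedure with a cutting-plane method in a random subspace. On a maximum of $m$ affine functions it makes $O(N(L+\ln N)\ln 2m)$ calls in expectation, in any dimension and without growth conditions. The estimate extends to functions whose subgradients form a set of small Gaussian width and, with an additional term independent of $\xi$, to maxima of smooth Lipschitz convex functions. No deterministic method has such a linear rate. When $m$ and the dimension are at least $NL^2$, the deterministic complexity on maxima of $m$ affine functions is of order $NL^2$. In particular, if $N$ is fixed and both $m$ and the dimension equal $\lceil NL^2\rceil$, the deterministic complexity is $\Theta(L^2)$ and the randomized complexity is $L^{1+o(1)}$.

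**Keywords:** Nondifferentiable optimization · Bundle methods · Mixed algorithms · Stopping test · Randomization · Oracle complexity

## 1 Introduction

Bundle methods terminate when the aggregate subgradient and its linearization error are both small [2]. Yarullin [1] estimated the number of iterations needed to reach this test by a procedure that periodically discards all cutting planes and can be mixed with other methods. His estimate is polynomial in $1/\xi$. The purpose of mixing in [1] is to accelerate convergence. This raises the question of whether some added method provably reaches the test sooner than any bundle scheme can.

We show that a randomized method does. For polyhedral functions, the mixed algorithm of Sect. 3 passes the test in a number of calls that is linear in $\ln(1/\xi)$ and logarithmic in the number of pieces. In Sect. 4 we prove that every deterministic method needs a number of calls quadratic in $\ln(1/\xi)$, provided that the number of pieces and the dimension are at least of that order. Running several deterministic methods side by side does not reduce the number of rounds, if these two sizes grow proportionally. The main result, Theorem 6, combines these estimates into a nearly quadratic gap.

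This differs from the usual situation in convex optimization, where the classical lower bounds for minimizing the value of a Lipschitz function also hold for randomized methods [9,10]. Randomization is known to help for finite sums accessed one term at a time [11] and for nonconvex nonsmooth functions [8,12]. We know of no earlier polynomial gap for a single convex function with an exact first-order oracle and unrestricted memory.

## 2 Problem Setting

Let $f:\mathbb R^n\to\mathbb R$ be convex and $M$-Lipschitz in the Euclidean norm, and let $f(0)-\inf f\le\Delta$. We write $s\in\partial_\xi f(x)$ if
$$f(y)\ge f(x)-\xi+\langle s,y-x\rangle\quad\text{for all }y.$$
The task is to find a pair $(x,s)$ with
$$s\in\partial_\xi f(x),\qquad \|s\|\le\gamma. \tag{1}$$
Our lower estimates hold even if only $x$ has to be produced. Throughout,
$$N=(M/\gamma)^2\ge256,\qquad L=\ln(\Delta/\xi)\ge4 .$$

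At a point $y$ the oracle returns $f(y)$ and some $g\in\partial f(y)$, that is, the cut $f(y)+\langle g,\cdot-y\rangle$. A method knows the parameters of the class and must work with every such oracle. Only oracle calls are counted.

Denote by $\mathcal P(m,n)$ the class of functions as above that are maxima of at most $m$ affine functions with slopes of norm at most $M$. Let $\mathsf D(m,n)$ be the least worst-case number of calls in which a deterministic method solves (1) on this class. Let $\mathsf R(m,n)$ be the least worst-case expected number of calls for a randomized method that solves (1) with probability one.

The upper estimate holds on a wider class. For a bounded set $Q\subset\mathbb R^n$, define its Gaussian width by $W(Q)=\mathbb E\sup_{q\in Q}|\langle Z,q\rangle|$, where $Z$ is a standard normal vector. We say that $f$ satisfies **condition $(w,H)$**, with $w\ge1$ and $H\ge0$, if for every $x$ there is a compact convex set $Q_x$ such that
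$$W(Q_x)\le wM,\qquad \operatorname{dist}(g,Q_x)\le H\|y-x\|\quad\text{for all }y\text{ and all }g\in\partial f(y). \tag{2}$$

There are two main examples.

* Let $f=\max_{i\le m}f_i$, where the $f_i$ are convex, $M$-Lipschitz and have $H$-Lipschitz gradients. Then (2) holds with $Q_x=\operatorname{conv}\{\nabla f_i(x)\}$ and $w=\sqrt{2\ln 2m}$. For $\mathcal P(m,n)$ we have $H=0$.
* Let $f(x)=\sum_i\varphi_i(\langle a_i,x\rangle)$ be a finite sum with convex 1-Lipschitz $\varphi_i$ and $\sum_i\|a_i\|\le M$, as for the hinge loss or least absolute deviations. Then (2) holds with $Q_x=\sum_i[-a_i,a_i]$, $w=1$ and $H=0$, whatever the number of terms.

## 3 Minimization Method

We start with a bundle procedure $\pi(\bar x,\rho,e)$, where $\bar x\in\mathbb R^n$, $\rho>0$ and $e>0$.

**Step 0.** Put $i=0$, and let $\hat f_0$ be the cut at $\bar x$.

**Step 1.** Find $y_{i+1}=\arg\min_y\{\hat f_i(y)+\|y-\bar x\|^2/(2\rho)\}$ and compute $d_i=f(y_{i+1})-\hat f_i(y_{i+1})$.

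**Step 2.** If $d_i\le e$, discard all cuts and return $y=y_{i+1}$ and $s=(\bar x-y)/\rho$.

**Step 3.** Let $\hat f_{i+1}$ be the maximum of $\hat f_i$ and the cut at $y_{i+1}$. Increase $i$ by one and go to Step 1.

The next lemma is the usual count of null steps (cf. [3,4]).

**Lemma 1.** *The procedure $\pi$ makes at most $16\rho M^2/e+3$ calls, and its output satisfies $s\in\partial_ef(y)$.*

*Proof.* The vector $s_i=(\bar x-y_{i+1})/\rho$ is a subgradient of $\hat f_i$ at $y_{i+1}$. Hence $\|s_i\|\le M$ and
$$\ell_i:=\hat f_i(y_{i+1})+\langle s_i,\cdot-y_{i+1}\rangle\le\hat f_i\le f.$$
This gives the inclusion. Comparison with the first cut gives $d_i\le2M\|y_{i+1}-\bar x\|\le2\rho M^2$.

Let $\mu_i$ be the optimal value at Step 1. Put $\delta_i=\min_y\{f(y)+\|y-\bar x\|^2/(2\rho)\}-\mu_i$, so that $0\le\delta_i\le d_i$. The model $\hat f_{i+1}$ lies above the combination of $\ell_i$ and the new cut with weights $1-a$ and $a$. Therefore
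$$\mu_{i+1}\ge\mu_i+ad_i-2a^2\rho M^2,\qquad a\in[0,1].$$
Taking $a=d_i/(4\rho M^2)$ and writing $B=8\rho M^2$, we get
$$\delta_{i+1}\le\delta_i-d_i^2/B\le\delta_i-\delta_i^2/B.$$
Thus $\delta_i\le B/i$, and $\delta_I\le e$ for $I=\lceil B/e\rceil$. If $d_i>e$ for all $i<2I$, then $\delta_{2I}<e-Ie^2/B\le0$, which is impossible. So at most $2I+1$ calls are made. ∎

For $0<\bar\gamma\le M$ and $0<\bar\xi\le\Delta$, the procedure $\Pi(\bar\gamma,\bar\xi)$ is defined as follows. Put $J=\lceil\log_2(\Delta/\bar\xi)\rceil$, $z_0=s_0=0$ and $e_j=2^{-j}\Delta$. For $j=1,\dots,J$ compute
$$(z_j,s_j)=\pi(z_{j-1},\rho_j,e_j),\qquad \rho_j=6Je_j/\bar\gamma^2 ,$$
and return $(z_J,s_J)$.

**Lemma 2.** *The procedure $\Pi$ makes at most $100J^2M^2/\bar\gamma^2$ calls, and $s_J\in\partial_{\bar\xi}f(z_J)$, $\|s_J\|\le\bar\gamma$.*

*Proof.* The count follows from Lemma 1. We have $s_j\in\partial_{e_j}f(z_j)$ for all $j\ge0$. Adding two consecutive subgradient inequalities gives
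$$\langle s_j-s_{j-1},z_j-z_{j-1}\rangle\ge-3e_j.$$
Since $z_j-z_{j-1}=-\rho_js_j$,
$$\|s_j\|^2-\|s_{j-1}\|^2\le2\langle s_j-s_{j-1},s_j\rangle\le6e_j/\rho_j=\bar\gamma^2/J .$$
It remains to sum over $j$. ∎

*Remark 1.* As in [1], other methods can be inserted whenever the cuts are discarded. The proof is unchanged if $z_j$ is then replaced by any point at which $f-\langle s_j,\cdot\rangle$ is no larger.

The second part of the method uses two published results.

**Theorem 1** ([13]). *There is an absolute constant $C_0$ with the following property. If a $k\times n$ matrix $G$ has independent $\mathcal N(0,1/k)$ entries and $Q\subset\mathbb R^n$ is bounded, then*
$$\mathbb E\sup_{q\in Q}\big|\|Gq\|-\|q\|\big|\le C_0W(Q)/\sqrt k .$$

**Theorem 2** (method of centers of gravity; see [14, Sect. 2.1]). *Let $\psi$ be a convex function on $\mathbb R^k$, and let $U$ be a ball. The method calls the oracle of $\psi$ at $T$ points of $U$, each determined by the earlier answers. Whichever subgradients are returned, the best of these points, $\hat u$, satisfies*
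$$\psi(\hat u)-\min_U\psi\le\Big(\max_U\psi-\min_U\psi\Big)(1-\mathrm e^{-1})^{T/k}.$$

We can now state the mixed algorithm for a function that satisfies condition $(w,H)$.

**Step 0.** Put
$$\xi_0=\max\Big\{\xi,\ \min\Big\{\Delta,\frac{\gamma^2}{128nH}\Big\}\Big\},\qquad R=\frac{4\xi_0}{\gamma},$$
where $\xi_0=\Delta$ if $H=0$. Put $k=\lceil(64C_0w)^2N\rceil$ and $T_0=\lceil3k(L+\ln N)\rceil$.

**Step 1.** Compute $(\bar x,\bar s)=\Pi(\gamma/8,\xi_0)$. If $\xi_0=\xi$, return this pair. Otherwise keep the single minorant $\ell_0=f(\bar x)-\xi_0+\langle\bar s,\cdot-\bar x\rangle$.

**Step 2.** Draw a new matrix $G$ as in Theorem 1. Make $T_0$ steps of the method of centers of gravity for
$$\psi(u)=f(\bar x+G^\top u)+\tfrac\gamma2\|u\|,\qquad u\in\mathbb R^k,\quad\|u\|\le R .$$
Let $\hat u$ be the best point found and $\hat x=\bar x+G^\top\hat u$. Let $\ell_1,\dots,\ell_{T_0}$ be the cuts of $f$ obtained in this step.

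**Step 3.** Among the convex combinations $\ell$ of $\ell_0,\dots,\ell_{T_0}$ with $\ell(\hat x)\ge f(\hat x)-\xi$, find one whose slope $s$ has the least norm.

**Step 4.** If $\|s\|\le\gamma$, return $(\hat x,s)$. Otherwise discard $\ell_1,\dots,\ell_{T_0}$ and go to Step 2.

*Remark 2.* Random projections have been applied to explicitly given linear programs [16]. The closest precedent for Step 2 is [15], where they are used to find stationary points of generalized linear models in private learning. Here they are applied to a nonsmooth black-box function. The subspace need not pass near a minimizer. It is enough that $G$ nearly preserves the norms of all aggregate subgradients, and the dimension required for this does not depend on $\xi$.

**Theorem 3.** *Let $f$ satisfy condition $(w,H)$. With probability one the mixed algorithm stops and returns a solution of (1). The expected number of calls is at most*
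$$CN\Big(w^2(L+\ln N)+\ln^2\Big(2+\frac{nH\Delta}{\gamma^2}\Big)\Big), \tag{3}$$
*where $C$ is an absolute constant.*

*Proof.* All the $\ell_j$ are minorants of $f$, so any returned pair satisfies (1). By Lemma 2, the cost of Step 1 is covered by the second term of (3). It suffices to show that each pass through Steps 2–4 succeeds with probability at least $1/2$. These steps are reached only if $128nH\xi_0\le\gamma^2$.

Put $Q=\operatorname{conv}(Q_{\bar x}\cup\{\bar s\})$. This set does not depend on $G$, and $W(Q)\le2wM$. The expected squared Frobenius norm of $G$ is $n$. By Theorem 1 and Markov's inequality, with probability at least $1/2$ we have
$$\sup_{q\in Q}\big|\|Gq\|-\|q\|\big|\le\gamma/8,\qquad\|G\|^2\le4n. \tag{4}$$
Assume (4). In particular, $\|G\bar s\|\le\gamma/4$.

All calls of Step 2 are made within distance $\|G\|R$ of $\bar x$. By (2), the slope of any convex combination of the $\ell_j$ has the form $s=q+q'$, where $q\in Q$ and $\|q'\|\le H\|G\|R$. Both $\|q'\|$ and $\|Gq'\|$ are at most $4nHR\le\gamma/8$. Hence every such slope satisfies
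$$\big|\|Gs\|-\|s\|\big|\le3\gamma/8. \tag{5}$$

Consider the model
$$\hat\psi(u)=\max_{0\le j\le T_0}\ell_j(\bar x+G^\top u)+\tfrac\gamma2\|u\|.$$
It is $2M$-Lipschitz by (5). The values and subgradients used in Step 2 are also values and subgradients of $\hat\psi$, so Theorem 2 applies to $\hat\psi$ with the same run. It gives
$$\hat\psi(\hat u)-\min_{\|u\|\le R}\hat\psi\le4MR\,\mathrm e^{-T_0/(3k)}\le16\sqrt N\,\Delta\,\mathrm e^{-L}/N\le\xi .$$
For $\|u\|\ge R$, the minorant $\ell_0$ yields
$$\hat\psi(u)\ge f(\bar x)-\xi_0+\gamma\|u\|/4\ge f(\bar x)\ge\hat\psi(0).$$
Thus the minimum over the ball is the global minimum of $\hat\psi$.

Write $\hat\psi(u)=\max\{\ell(\bar x+G^\top u)+\langle v,u\rangle\}$, where $\ell$ runs over the convex combinations of the $\ell_j$ and $\|v\|\le\gamma/2$. By the minimax theorem there are such $\ell$ and $v$ with
$$\ell(\bar x+G^\top u)+\langle v,u\rangle\ge\min\hat\psi\quad\text{for all }u\in\mathbb R^k .$$
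An affine function that is bounded below is constant, so $G\nabla\ell=-v$. By (5), $\|\nabla\ell\|\le7\gamma/8$. At $u=\hat u$ we obtain
$$\ell(\hat x)\ge\hat\psi(\hat u)-\xi-\tfrac\gamma2\|\hat u\|=f(\hat x)-\xi .$$
Hence the algorithm stops at Step 4. ∎

## 4 Lower Estimates of the Complexity

*Remark 3.* For related measures of stationarity, recursive regularization gives upper estimates that contain the cube of a logarithm [5–7]. Kornowski and Shamir [8] proved the lower bounds $\Omega(\gamma^{-2})$ and $\Omega(\sqrt{\log(1/\delta)})$ for finding $(\delta,\gamma)$-Goldstein stationary points of convex functions. Their bounds hold for randomized methods, so they cannot separate the two kinds of methods. We use a resisting oracle that introduces one new orthogonal direction in each round, as in [9]. The classical construction is not sufficient for (1): a method that has seen about $N$ orthogonal slopes can make their cuts tie and then average them. Our oracle breaks each such tie by a new cut, whose height and slope are chosen by a potential built from Moreau envelopes of all scales.

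Put
$$K=NL/2\ge128L,\qquad r_0=\mathrm e^{-L}.$$
For a convex polyhedral function $F$ on $\mathbb R^n$ and $r>0$, let
$$E_r(x)=\min_y\Big\{F(y)+\frac{\|y-x\|^2}{2r}\Big\}=\max_{\ell\le F}\Big\{\ell(x)-\frac r2\|\nabla\ell\|^2\Big\}, \tag{6}$$
where $\ell$ runs over affine minorants. Denote the minimizer by $p_r(x)$, and put $s_r(x)=(x-p_r(x))/r$. Then $s_r(x)\in\partial F(p_r(x))$, and $E_r$ is convex with gradient $s_r$.

For a pair $(x,h)\in\mathbb R^n\times\mathbb R$, define
$$A(r)=K\,\frac{h-E_r(x)}r,\qquad\omega(r)=\frac{\mathrm e^{-A(r)}}{r^2},\qquad\Psi_F(x,h)=\int_{r_0}^\infty\omega(r)\,dr .$$
The function $\Psi_F(x,\cdot)$ is finite and continuous, and it decreases to zero. If $h\ge F(x)$, then (6) and the inequality $F(x)\ge F(p_r)+r\|s_r\|^2$ show that
$$A\text{ is nonincreasing},\qquad K\|s_r(x)\|^2/2\le A(r). \tag{7}$$

**Lemma 3.** *Let $h\ge F(x)$ and $\Psi_F(x,h)=c\ge1$. There is a vector $v$ in the span of the slopes of $F$ such that $\|v\|\le1/4$ and*
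$$h+\langle v,y-x\rangle\le h'\quad\text{whenever}\quad\Psi_F(y,h')\le c .$$

*Proof.* Let $I=\int_{r_0}^\infty\omega(r)r^{-1}dr$. Write $\mathbb E$ for the mean over $r\ge r_0$ with density $\omega(r)/(rI)$, and put $v=\mathbb E\,s_r(x)$. From $E_r(y)\ge E_r(x)+\langle s_r(x),y-x\rangle$ and $\mathrm e^a\ge1+a$ we obtain
$$\Psi_F(y,h')\ge c+KI\,(h+\langle v,y-x\rangle-h') .$$
This proves the implication.

Substitute $\theta=1/r$. The function $\mathrm e^{-A}$ takes values in $[0,1]$ and has integral $c$ with respect to $\theta$. Hence $I=\int\theta\,\mathrm e^{-A}d\theta\ge c^2/2\ge1/2$. By (7) and Jensen's inequality,
$$\|v\|^2\le\frac2K\,\mathbb EA\le\frac2K\ln\mathbb E\,\mathrm e^A=\frac2K\ln\frac{\mathrm e^{2L}}{2I}\le\frac{4L}K\le\frac1{16}.\qquad∎$$

**Lemma 4.** *For all $x$ and all $r,\rho>0$ we have $E_r(p_\rho(x))\le E_{r+2\rho}(x)$.*

*Proof.* Put $p=p_\rho(x)$, $s=s_\rho(x)$, $q=p_r(p)$ and $g=s_r(p)$. Since $p-q=rg$, monotonicity of $\partial F$ gives $\langle s,g\rangle\ge\|g\|^2$. Apply (6) to the minorant $F(q)+\langle g,\cdot-q\rangle$:
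$$E_{r+2\rho}(x)\ge F(q)+\langle g,\rho s+rg\rangle-\frac{r+2\rho}2\|g\|^2\ge F(q)+\frac r2\|g\|^2=E_r(p).\qquad∎$$

The next lemma limits how far a plane from Lemma 3 can rise above $F$ at a proximal point.

**Lemma 5.** *Let $h\ge F(x)$, $\rho\ge r_0$, $p=p_\rho(x)$, and*
$$\Gamma(\rho)=\int_1^\infty\mathrm e^{A(\rho)-A(\rho\nu)}\nu^{-5/2}\,d\nu .$$
*Then $\Gamma(\rho)\ge2/3$, and there is a number $h'$ with $\Psi_F(p,h')\le\Psi_F(x,h)$ and*
$$h'-F(p)\le\frac{2\rho}K\min\{A(\rho)+2,\ 4\ln(18\Gamma(\rho))\}. \tag{8}$$

*Proof.* Write $\Gamma=\Gamma(\rho)$ and $D(\nu)=A(\rho)-A(\rho\nu)$. By (7), $D$ is nondecreasing and $0\le D\le A(\rho)$ on $[1,\infty)$. Integrating from $\nu$ to infinity in the definition of $\Gamma$ gives
$$\Gamma\ge\tfrac23\,\mathrm e^{D(\nu)}\nu^{-3/2},\qquad\nu\ge1. \tag{9}$$
In particular, $\Gamma\ge2/3$.

For a number $b$ to be chosen, put $h'=h-2\rho(A(\rho)-b-2)/K$. By (7),
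$$h-F(p)=\rho A(\rho)/K+\rho\|s_\rho(x)\|^2/2\le2\rho A(\rho)/K.$$
Thus $h'-F(p)\le2\rho(b+2)/K$.

For $r\ge r_0$, define $\nu$ by $\rho\nu=r+2\rho$, and put $\eta=2\rho/r=2/(\nu-2)$. Lemma 4 gives
$$K\,\frac{h'-E_r(p)}r\ge A(\rho\nu)-\eta\,(D(\nu)-b-2).$$
Also $r^{-2}=(1+\eta)^2(\rho\nu)^{-2}\le\mathrm e^{2\eta}(\rho\nu)^{-2}$. Therefore
$$\Psi_F(p,h')\le\frac{\mathrm e^{-A(\rho)}}\rho\int_2^\infty\mathrm e^{D(\nu)}\,\mathrm e^{\eta(D(\nu)-b)}\,\frac{d\nu}{\nu^2}.$$
On the other hand, since $\rho\ge r_0$ and $D\ge0$,
$$\Psi_F(x,h)\ge\frac{\mathrm e^{-A(\rho)}}\rho\Big(\frac12+\int_2^\infty\mathrm e^{D(\nu)}\frac{d\nu}{\nu^2}\Big).$$
So it suffices to have
$$\int_2^\infty\mathrm e^{D(\nu)}\big(\mathrm e^{\eta(D(\nu)-b)_+}-1\big)\frac{d\nu}{\nu^2}\le\frac12. \tag{10}$$

For $b=A(\rho)$ the integral vanishes. This gives the first bound in (8).

For the second bound, put $\nu_0=(18\Gamma)^2\ge144$ and $b=\ln(3\Gamma/2)+\frac32\ln\nu_0$. Then $b+2\le4\ln(18\Gamma)$. By (9), $D(\nu)-b\le\frac32\ln(\nu/\nu_0)$, so the integrand in (10) vanishes for $\nu\le\nu_0$. For $\nu>\nu_0$,
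$$\eta(D(\nu)-b)_+\le\frac{6\ln(\nu/\nu_0)}\nu\le\frac{4.5}{\sqrt{\nu\nu_0}}<1 .$$
Since $\mathrm e^a-1\le2a$ on $[0,1]$, the integral in (10) is at most $9\Gamma/\sqrt{\nu_0}=1/2$. Taking the smaller of the two values of $b$ proves (8). ∎

**Lemma 6.** *Let $c\ge1$, and let $u$ be a unit vector. Let $F$ and $\Phi$ be convex polyhedral functions that are constant in the direction $u$. Suppose that $\Phi$ is $\frac14$-Lipschitz and*
$$\Phi(y)\le h'\quad\text{whenever}\quad\Psi_F(y,h')\le c. \tag{11}$$
*Put $F'=\max\{F,\ \Phi+\langle u,\cdot\rangle\}$. If $\langle u,x\rangle=0$, $h\ge F(x)$ and $\Psi_F(x,h)\le c$, then*
$$\Psi_{F'}(x,h)<c\,\mathrm e^{3000/K}.$$

*Proof.* Let $A$ and $A'$ be the functions associated with $(x,h)$ for $F$ and $F'$ respectively. Fix $\rho\ge r_0$, and put $p=p_\rho(x)$, $s=s_\rho(x)$ and $\alpha=A(\rho)/K$, all for $F$. The vectors $s$ and $p$ are orthogonal to $u$. We consider two cases.

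1) Let $\alpha\le1/32$. Put $z=(\Phi(p)-F(p))_+$. Then $F'(p-zu)=F(p)$, and the point $p-zu$ in (6) gives
$$A'(\rho)\ge A(\rho)-\sigma,\qquad \sigma=\frac{Kz^2}{2\rho^2}.$$
By (11) and Lemma 5, $z$ is at most the right-hand side of (8). With $X=18\Gamma(\rho)\ge12$, this yields
$$\sigma\le\frac{32}K\ln^2X,\qquad\sigma\le8\Big(\alpha+\frac2K\Big)\ln X\le\frac12\ln X .$$
Using $\ln^2X\le16\mathrm e^{-2}\sqrt X$, we obtain
$$\mathrm e^\sigma-1\le\sigma\mathrm e^\sigma\le1250\,\Gamma(\rho)/K.$$
By the definition of $\Gamma$ and Fubini's theorem,
$$\int_{r_0}^\infty\omega(\rho)\Gamma(\rho)\,d\rho=\int_{r_0}^\infty\rho^{-1/2}\int_\rho^\infty\omega(r)r^{-1/2}\,dr\,d\rho\le2\Psi_F(x,h).$$
So these values of $\rho$ contribute at most $c(1+2500/K)$ to $\Psi_{F'}(x,h)$.

2) Let $\alpha>1/32$. Put $\tau=1/(32\alpha)<1$ and
$$q=x+\tau(p-x),\qquad z=\tau\rho\big(\alpha+\|s\|^2/2+\|s\|/4\big).$$
Since $\|s\|\le\sqrt{2\alpha}$ and $1/4\le\sqrt{2\alpha}$, we have $z\le4\tau\rho\alpha$. Convexity gives $F(q)\le h-\tau\rho(\alpha+\|s\|^2/2)$. By (11), $\Phi(x)\le h$, so $\Phi(q)\le h+\tau\rho\|s\|/4$. Hence
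$$F'(q-zu)\le h-\tau\rho(\alpha+\|s\|^2/2).$$
The point $q-zu$ in (6) now gives $A'(\rho)/K\ge\tau\alpha-8\tau^2\alpha^2\ge1/64$. So these values of $\rho$ contribute at most
$$\mathrm e^{L-K/64}\le\mathrm e^{-K/128}\le48/K.$$

Together, $\Psi_{F'}(x,h)\le c(1+2548/K)<c\,\mathrm e^{3000/K}$. ∎

In the next theorem a method may make up to $P$ calls in each round. This covers $P$ deterministic methods that run side by side and share all their cuts.

**Theorem 4.** *Suppose that a deterministic method uses at most $T$ rounds of at most $P$ calls each, where*
$$T+2\le\min\Big\{\frac{NL^2}{24000},\ \frac m{2P},\ \frac n{2P}\Big\}.$$
*Then there are $f\in\mathcal P(m,n)$ and an oracle for $f$ such that the output of the method has no $\xi$-subgradient of norm at most $\gamma$.*

*Proof.* Rescale the argument and the values so that the parameters become
$$M=\sqrt2,\qquad\Delta=1/K,\qquad\xi=r_0/K,\qquad\gamma^2=2/N=L/K .$$
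Add a first round that calls the oracle at $0$ and a last round that calls it at the output. There are now at most $T+2$ rounds.

Put $c_t=\mathrm e^{3000t/K}$ and $F_0=0$. We construct polyhedral functions $F_t$ whose slopes lie in the span of orthonormal vectors $u_1,\dots,u_t$. The construction maintains two properties. All answers of the first $t$ rounds are correct for $F_t$, and every point $x$ called in these rounds satisfies
$$\Psi_{F_t}(x,F_t(x))<c_t. \tag{12}$$

Consider round $t+1$, and write $F=F_t$, $c=c_t$. Let $S$ be the set of all points called so far, including those of this round. Since $n\ge2P(T+2)$, there is a unit vector $u=u_{t+1}$ orthogonal to $S$ and to $u_1,\dots,u_t$.

Let $S'$ be the set of $x\in S$ with $\Psi_F(x,F(x))>c$. By (12), it contains no point of an earlier round. For $x\in S\setminus S'$, put $h_x=F(x)$. For $x\in S'$, define $h_x>F(x)$ by $\Psi_F(x,h_x)=c$, and take $v_x$ from Lemma 3.

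If $S'$ is empty, put $F_{t+1}=F$; then (12) holds for $t+1$. Otherwise put
$$\Phi(y)=\max_{x\in S'}\{h_x+\langle v_x,y-x\rangle\},\qquad F_{t+1}=\max\{F,\ \Phi+\langle u,\cdot\rangle\}.$$
Lemma 3 gives (11). Thus $\Phi(x)\le h_x$ on $S$, with equality on $S'$, and so $F_{t+1}(x)=h_x$ for all $x\in S$. Lemma 6 gives (12) for $t+1$.

At each new point the oracle returns an active piece of $F_{t+1}$, and at a repeated point it repeats its answer. The values at earlier points have not changed and no piece has been removed. Hence the earlier answers remain correct.

Let $f$ be the last function constructed. It has at most $P(T+2)+1\le m$ pieces, and their slopes have squared norm at most $17/16<2$. In the first round, $\Psi_{F_0}(0,0)=\mathrm e^L>1$. So $f(0)$ is the solution $h$ of
$$\int_0^{\mathrm e^L}\mathrm e^{-K\theta h}d\theta=1,$$
which gives $f(0)<1/K$. Since $f\ge0$, we have $f\in\mathcal P(m,n)$.

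Suppose that (1) holds at the output $x$. By (6), the function $A$ of the pair $(x,f(x))$ satisfies
$$A(r)\le K\xi/r+K\gamma^2/2\le1+L/2,\qquad r\ge r_0.$$
Hence $\Psi_f(x,f(x))\ge\mathrm e^{L/2-1}\ge\mathrm e^{L/4}$. But $3000(T+2)/K\le L/4$, which contradicts (12). ∎

It remains to bound how much randomization can gain. The following argument adapts the string-guessing reduction of [10]. The slopes are kept away from zero, so that (1) forces $x$ to be close to a minimizer.

**Theorem 5.** *Let $m\ge NL$ and $n\ge N$. A randomized method that solves (1) on $\mathcal P(m,n)$ with probability at least $1/2$ has a worst-case expected number of calls of at least*
$$\frac{NL}{136\ln8L}-1 .$$

*Proof.* Normalize $M=1$. Put
$$d=\lfloor N/16\rfloor,\qquad J=\lfloor L/\ln8L\rfloor\ge1.$$
The function will depend on the first $d$ coordinates only, so we work in $\mathbb R^d$. For $j=1,\dots,J$, put
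$$r_j=\tfrac12\Delta(8J)^{1-j},\qquad a_j=1-\frac{j-1}{2J},\qquad o_j=\sum_{j<i\le J}r_i .$$
Since $(8J)^J<\mathrm e^L$, we have $r_J>4\xi$. Draw $b_1,\dots,b_J\in\{\pm1\}^d$ independently and uniformly. Put $y_0=0$, $y_j=y_{j-1}+r_jb_j$, and
$$f_j(x)=a_j\|x-y_j\|_\infty-o_j,\qquad f=\max_jf_j .$$
The function $f$ has at most $2dJ\le m$ pieces. It satisfies $f(0)\le\Delta$, $f(y_J)=0$ and $f(x)\ge\|x-y_J\|_\infty/2$.

A *scan* at a point $x$ reads the signs level by level, for $j=1,2,\dots$. At level $j$ it puts $z=x-y_{j-1}$ and reads the signs $b_{j,i}$ in order of decreasing $|z_i|$, breaking ties by index. It stops at the first $i$ with $b_{j,i}\ne\operatorname{sign}z_i$, where $\operatorname{sign}0=1$.

If the scan stops at $(j,i)$, then $|x_i-y_{j,i}|=|z_i|+r_j$. No unread coordinate of this level gives a larger value. Moreover, $\|x-y_j\|_\infty\ge r_j$, so for $j'>j$
$$f_{j'}(x)\le a_{j'}\|x-y_j\|_\infty+2r_{j+1}\le f_j(x)-\frac{r_j}{2J}+4r_{j+1}=f_j(x).$$
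Thus $f(x)$ and an active piece are determined by the signs read in the scan. Let the oracle return such a piece, chosen by a fixed rule.

Given the past, each previously unread sign ends the scan with probability $1/2$. So each scan reads at most two new signs in conditional expectation. Let $\tau$ be the number of calls, and make one more scan at the output. The expected number of distinct signs read is at most $2(\mathbb E\tau+1)$.

If the output $x$ satisfies (1), then
$$0=f(y_J)\ge f(x)-\xi-\gamma\sqrt d\,\|x-y_J\|_\infty\ge\tfrac14\|x-y_J\|_\infty-\xi .$$
So $\|x-y_J\|_\infty<r_J$, and hence $\|x-y_j\|_\infty<r_j$ for all $j$. In this case the last scan reads all $dJ$ signs. Therefore $2(\mathbb E\tau+1)\ge dJ/2$. Finally, $d\ge N/17$ and $J\ge L/(2\ln8L)$. ∎

**Theorem 6.** *Let $N\ge256$, $L\ge4$ and $m,n\ge NL^2$. With an absolute constant $C$,*
$$\frac{NL^2}{24000}-2\le\mathsf D(m,n)\le300NL^2,$$
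$$\frac{NL}{136\ln8L}-1\le\mathsf R(m,n)\le CN(L+\ln N)\ln2m .$$
*In particular, let $N$ be fixed, $m=n=\lceil NL^2\rceil$ and $L\to\infty$. Then*
$$\mathsf D=\Theta(L^2),\qquad\mathsf R=L^{1+o(1)},\qquad\mathsf D=\Omega\big(\mathsf R^2/\ln^2\mathsf R\big).$$

*Proof.* The deterministic estimates follow from Theorem 4 with $P=1$ and from Lemma 2, since $\lceil L/\ln2\rceil\le1.7L$. The randomized estimates follow from Theorem 5 and from Theorem 3 with $w^2=2\ln2m$ and $H=0$. In the special case they give $\mathsf R=\Omega(L/\ln L)$ and $\mathsf R=O(L\ln L)$, which imply the last two relations. ∎

*Remark 4.* The same gap holds for the two notions of stationarity studied in [8]. A convex combination of subgradients taken within distance $\delta$ of $x$ belongs to $\partial_{2M\delta}f(x)$. Conversely, by [17], condition (1) with $\xi=\gamma\delta$ implies that some point within distance $\delta$ of $x$ has a subgradient of norm at most $2\gamma$. For fixed $\gamma/M$, these reductions change $L$ by an additive constant and $N$ by a constant factor.

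## 5 Conclusion

Mixing a bundle procedure with a cutting-plane method in a random subspace gives linear convergence of the linearization error in the stopping test. On polyhedral functions the rate does not depend on the dimension and depends logarithmically on the number of pieces. When the number of pieces and the dimension are at least $NL^2$, deterministic methods need order $NL^2$ calls. For fixed $\gamma/M$ and sizes of this order, the randomized method needs about the square root of that number, and this is optimal up to factors logarithmic in $L$.

Theorem 3 gives no improvement for an arbitrary Lipschitz convex function, where $w$ may be of order $\sqrt n$. The optimal dependence on $w$, and the complexity for arbitrary convex functions in dimensions below $NL^2$, are not determined here.
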